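# Multi-Agent Consensus Against Colluding Eavesdroppers: Exact Bit-Rate Thresholds for Shared Channels and Undirected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents on a strongly connected digraph that must reach their exact consensus value with error $O(2^{-Rk})$ at time $k$. Colluding adversaries intercept each agent's transmissions with probability $\gamma\in(0,1)$ per step. Protocols are designed offline, follow a fixed schedule, and may use private randomness but no pre-shared keys. The protection level $\epsilon$ compares the mean-square error of every estimator with that of a blind guess, at every initial state in a known box. For a shared channel of $\mathcal B_0$ bits per step, counted link by link, we show that every level $\epsilon<1$ is attainable if $\mathcal B_0>2(N-1)R/(1-\gamma)$, and that no positive level is attainable otherwise. We also find the exact per-link threshold for undirected networks with agent-dependent interception probabilities. Maity and Tsiotras obtained the level $(1-\gamma)^2$, against one estimator and with an inexact limit, using more than $\frac12\log_2N$ bits per link.

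## I. Introduction

Agents that agree on a rendezvous point or a common estimate usually do so over a channel that is both narrow and exposed. Fast convergence requires them to deliver many digits of their states at each step. Privacy requires that these digits stay hidden from anyone who listens. This paper determines how much bandwidth is needed to meet both requirements.

### A. Previous Work

Consensus with very few bits per link is possible when there is no adversary [2], [3], and rate-distortion lower bounds for averaging appear in [4]. For sums over finite fields, Zhou and Sun [5] combine aggregation and broadcast trees and come within a factor of two of the cut-set bound on several standard networks.

Much of the work on private consensus hides the initial states but not the result, as in [6]. Sun [7] determines the optimal communication rate for secure summation against coalitions of participants, including the case where every participant learns the sum.

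The whole trajectory can be hidden when the eavesdropper occasionally misses a message [8]. Maity and Tsiotras [1] exploit this by transmitting quantized state increments. Their main theorem assumes that every link carries

$$b=\tfrac12\log_2N+\log_2\frac{4+3(\eta-|\lambda_2|)}{\eta(\eta-|\lambda_2|)},\qquad |\lambda_2|<\eta<1, \tag{1}$$

bits per step. Here $\lambda_2$ is the second eigenvalue of the consensus matrix and $\eta$ is the decay factor of the quantizer range. Their algorithm, BICC, is then $(1-\gamma)^2$-protected and converges to a point near the unquantized consensus value. The proof evaluates the estimator that adds up the intercepted increments. Maity and Mai [9] treat a parametric family of linear estimators without a bit constraint, and name communicating adversaries as a direction for future work.

### B. Motivation and Contribution

These results do not determine the best protection level, the bit-rate it requires, or the effect of better estimators. We address these questions for the interception model of [1], allowing the adversaries to pool their data and to know the entire design.

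First, we raise the protection level to any $\epsilon<1$, against all estimators, and remove the error in the consensus value. One bit per step for the whole network already suffices for exponential convergence. Second, we find the exact bit-rate needed for a prescribed exponent. We do so for every strongly connected digraph on a shared channel with a common $\gamma$, and for every undirected network with per-link budgets and arbitrary interception probabilities. Third, we show that protection fails completely at and below this rate. Fourth, for general digraphs with per-link budgets, we give bounds whose ratio tends to one as the interception probabilities tend to one.

Our protocol needs more than BICC does. It uses private random bits, growing memory, and spanning trees and codes computed offline.

The construction combines known ideas: aggregation and broadcast on trees [5], linear wiretap coding [10], [11], keys carried from one block to the next [12], and key transfer between the two directions of a link [13]. The main new step is the converse. It draws on the partition bounds of secret key agreement [14]–[16] and on the conditional-independence and change-of-measure methods of Tyagi and Watanabe [17], [18]. A key agreement bound accounts only for the common output, which gives $N-1$ in place of $2(N-1)$. We show that hiding the inputs has an equal, additional cost, even when intercepted messages may be used freely.

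Sections II and III set up the problem. Section IV gives the converse and Section V the protocol. Section VI contains the main result, Section VII evaluates it on examples, and Section VIII concludes. The proofs are in the appendices.

## II. Background and Preliminaries

### A. The Consensus Value

Let $\mathcal G(\mathcal V,\mathcal E)$ be a strongly connected digraph on $N\ge2$ agents. A link $(i,j)\in\mathcal E$ carries bits from $i$ to $j$ without error. As in [1], the initial states lie in a known interval, which we normalize so that $x(0)\in[0,1]^N$. The classical iteration $x(k+1)=Lx(k)$, with $L$ stochastic and primitive, converges to

$$x_\infty=s\mathbf 1,\qquad s=w^{\sf T}x(0),$$

where $w$ is the left Perron vector of $L$. We use only that $w_{\min}=\min_iw_i>0$ and $\sum_iw_i=1$. Logarithms are in base two.

### B. Protocols with a Finite Bit-Rate

A *protocol* fixes in advance the number $b_{ij}(t)$ of bits sent on $(i,j)$ at step $t=0,1,\dots$. The agents hold independent private random seeds. The state $x_i(t)$ and the messages that agent $i$ sends at step $t$ are measurable functions of $x_i(0)$, its seed, and the messages it received before step $t$.

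We consider two budgets, with $\mathcal B_0$ and $b$ positive integers that count payload bits:

- *Shared channel:* $\sum_{(i,j)\in\mathcal E}b_{ij}(t)\le\mathcal B_0$ for all $t$. As in [1], a bit is counted once for each link that carries it.
- *Per-link budget:* $b_{ij}(t)\le b$ for all links and all $t$.

**Definition 1.** A protocol has *exponent* $R>0$ if there is a constant $C$ such that $\|x(k)-x_\infty\|_\infty\le C2^{-Rk}$ for all $k$, all initial states and all seeds.

The factor $\eta$ in (1) corresponds to $2^{-R}$. We will use the following classical result.

**Theorem 1** (Tutte, Nash-Williams [19]). A multigraph contains $q$ edge-disjoint spanning trees if and only if, for every partition of its vertices into $p$ parts, at least $q(p-1)$ edges join different parts.

## III. Consensus in the Presence of Colluding Adversaries

### A. Eavesdropping Model

Let $\mu_i(t)$ be independent Bernoulli variables with means $\gamma_i\in(0,1]$, independent of the initial states and seeds. If $\mu_i(t)=1$, adversary $i$ obtains everything that agent $i$ sends at step $t$. The agents do not observe the pattern $\mu$, but the design may depend on $\mathcal G$, $w$ and the $\gamma_i$.

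The adversaries know the design and, unless stated otherwise, they collude. Their *record* $\mathcal I(k)$ consists of the pattern and all intercepted messages up to step $k$. An *estimator* is any sequence of functions $\hat x^{\rm ad}(k)$ of $\mathcal I(k)$. Its error is $e^{\rm ad}(k)=x(k)-\hat x^{\rm ad}(k)$.

### B. $\epsilon$-Protection Against Arbitrary Estimators

The requirement in [1] is $\mathbb E\|e^{\rm ad}(k)\|^2\ge\epsilon\|x(k)\|^2+c$, which compares the estimator with the blind guess $0$. This cannot hold for all estimators, because a constant guess that happens to equal $x_\infty$ has vanishing error. We therefore let the blind guess depend on the estimator, and omit $c$.

**Definition 2.** A protocol is *$\epsilon$-protected* if for every estimator there are deterministic vectors $g(k)$, not depending on $x(0)$, such that

$$\mathbb E\|e^{\rm ad}(k)\|^2\ge\epsilon\,\mathbb E\|x(k)-g(k)\|^2 \tag{2}$$

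for all $k$ and all $x(0)\in[0,1]^N$. It is *$0$-protected* if this holds for no $\epsilon>0$.

**Remark 1.** Write $\operatorname{Var}x=\mathbb E\|x-\mathbb Ex\|^2$. Averaging (2) over any prior on $x(0)$ gives $\mathbb E\|e^{\rm ad}(k)\|^2\ge\epsilon\operatorname{Var}x(k)$. Thus eavesdropping removes at most a fraction $1-\epsilon$ of the adversaries' uncertainty, whatever they knew beforehand. BICC cannot exceed the level $1-\gamma$ in this sense, since each agent's first message is its state at time $0$.

## IV. Fast Consensus is $0$-Protected

For a partition $\mathcal P$ of $\mathcal V$ into $p\ge2$ groups, let $\mathcal E(\mathcal P)$ be the set of links joining different groups. We call the messages on these links *crossing*. If the adversaries miss too few crossing bits, they can confine the initial state to a small set.

**Lemma 1.** Fix $\mathcal P$, a time $k$ and the pattern $\mu$. Let $Z$ be the intercepted crossing messages, and $K$ the number of missed crossing bits, before step $k$. Suppose that $\|x(k)-x_\infty\|_\infty\le2^{-n}$ always holds, for some real $n$, and let $x(0)$ be uniform on $[0,1]^N$. Then for each $u\ge0$ there is a set $\mathcal L(Z)\subseteq[0,1]^N$ of volume at most $2w_{\min}^{-p}2^{-u}$ such that

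$$\mathbb P\big(x(0)\notin\mathcal L(Z)\big)\le(p+2)^{3/2}\,2^{-[2(p-1)n-K-(p-1)u]/(2p)}. \tag{3}$$

*Proof.* See Appendix A.

**Theorem 2.** Suppose that a protocol has exponent $R$ and that, for some partition $\mathcal P$ into $p\ge2$ groups,

$$\sum_{(i,j)\in\mathcal E(\mathcal P)}(1-\gamma_i)\,b_{ij}(t)\le2(p-1)R\quad\text{for all }t. \tag{4}$$

Then for almost every pair of initial states there is a single estimator with $\mathbb E\|e^{\rm ad}(k)\|^2\to0$ at both of them. Moreover, the protocol is $0$-protected.

*Proof.* See Appendix B.

## V. Key-Recycling Communication Scheme

In our scheme the agents add the binary digits of the numbers $w_ix_i(0)$ block by block. Every message is encrypted with a one-time pad. The transmitted word is then hashed to produce the next pad, which is secret because the adversaries have missed part of the word.

### A. Trees and Rates

A *tree pair* consists of a spanning tree of $\mathcal G$ directed toward a root and a spanning tree directed away from the same root. One exists for every root. We call its $2(N-1)$ edges *hops*. They are numbered $r=0,\dots,2N-3$, first from the leaves to the root and then from the root outward.

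Fix a list of $q$ tree pairs, and let $\nu_{ij}$ be the number of their hops from $i$ to $j$. A schedule has *rates* $\beta_{ij}$ if, for some constant $A$, link $(i,j)$ gets at most $A$ bits in each step and at least $\beta_{ij}m-A$ bits in any $m$ consecutive steps. Absent links have rate zero. Whenever $\nu_{ij}>0$, we require

$$\frac Rq\nu_{ij}<\beta_{ij},\qquad \frac Rq(\nu_{ij}+\nu_{ji})<(1-\gamma_i)\beta_{ij}+(1-\gamma_j)\beta_{ji}. \tag{5}$$

The first inequality provides room for the messages, and the second provides enough key.

### B. The Algorithm

Time is divided into epochs $m=m_0,m_0+1,\dots$, where epoch $m$ lasts $m$ steps. The bits sent on $(i,j)$ in epoch $m$ form a word $y_{ij}(m)$.

Agent $i$ cuts the binary expansion of $w_ix_i(0)\in[0,1)$ into consecutive *stages* $m=m_0+1,m_0+2,\dots$. Stage $m$ has $q$ blocks of $\lfloor\rho m\rfloor$ digits, one for each tree pair, and each block is read as an integer. The message of an inward hop is the sum of these integers over the sender's subtree. The message of an outward hop is their sum over all agents. Both are written with $\lfloor\rho m\rfloor+\lceil\log N\rceil$ bits.

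Let $n_m$ be the number of digits in the stages up to $m$. The totals of these stages determine

$$s_m=2^{-n_m}\sum_i\lfloor2^{n_m}w_ix_i(0)\rfloor,\qquad 0\le s-s_m<N2^{-n_m}. \tag{6}$$

The parameters $\rho>R/q$ and $m_0$, and the public binary matrices $M_{ij}(m)$, are chosen in Appendix C.

**Algorithm 1** (Key-Recycling Consensus). In epoch $m_0$, send fresh uniform bits and perform step 4. In each epoch $m>m_0$:

1. For each hop numbered $r$ with $m-r>m_0$, the sender computes its message for stage $m-r$.
2. The sender adds to the message, modulo two, unused key bits that it has shared with the receiver since epoch $m-1$. Key bits are allocated by a fixed public rule.
3. The word $y_{ij}(m)$ consists of the ciphertexts for $(i,j)$, filled up with fresh uniform bits. The receiver decrypts them.
4. Agents $i$ and $j$ take $M_{ij}(m)y_{ij}(m)$ and $M_{ji}(m)y_{ji}(m)$, computed over $\mathbb F_2$, as their new key. An absent link contributes nothing.
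5. If $m'=m-2N+3>m_0$, all agents set their states to $s_{m'}$ at the end of the epoch. At all other times the states are held.

**Theorem 3.** Assume (5), and let $\epsilon\in(0,1)$. For suitable parameters, Algorithm 1 has exponent $R$ and is $\epsilon$-protected. In fact, there is an event of probability at least $\epsilon$, determined by $\mu$ alone, given which the law of the entire infinite record does not depend on $x(0)$.

*Proof.* See Appendix C.

## VI. Protected Consensus with Limited Data-Rate

### A. The Bit-Rate Thresholds

Define

$$\sigma=\min_{|\mathcal P|\ge2}\ \frac1{2(|\mathcal P|-1)}\sum_{(i,j)\in\mathcal E(\mathcal P)}(1-\gamma_i). \tag{7}$$

**Theorem 4 (Main Result).** Let $\mathcal G$ be strongly connected, $R>0$ and $\epsilon\in(0,1)$.

(a) On a shared channel with $\gamma_i=\gamma<1$ for all $i$, an $\epsilon$-protected protocol with exponent $R$ exists if and only if

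$$\mathcal B_0>\frac{2(N-1)R}{1-\gamma}. \tag{8}$$

(b) Under a per-link budget, let $\mathcal G$ be undirected with arbitrary $\gamma_i\in(0,1]$, or a directed ring with a common $\gamma$. Such a protocol exists if and only if $b\sigma>R$.

(c) Under a per-link budget on any $\mathcal G$, the condition $b\sigma>R$ is necessary. Each of the conditions $b\sigma>(1+N\sigma)R$ and $(1-\max_i\gamma_i)\,b>2R$ is sufficient.

Whenever the necessary condition fails, every protocol with exponent $R$ is $0$-protected.

*Proof.* See Appendix D.

**Remark 2.** The thresholds do not depend on $\epsilon$, so the supremum of the attainable levels jumps from $0$ to $1$. Unlike (1), the condition $b>2R/(1-\gamma)$ involves neither $N$ nor $\lambda_2$, and it allows $\eta\le|\lambda_2|$.

### B. Weaker Adversaries

The restriction $\epsilon<1$ is due to collusion. If adversary $i$ estimates $x_i$ from its own interceptions only, as in [1], then protection can be perfect. The construction routes keys around cycles, an idea used by Jain [20].

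**Proposition 1.** (i) Against colluding adversaries, no protocol with a positive exponent is $1$-protected.

(ii) Let $d$ be the largest distance from $j$ to $i$ over all links $(i,j)$, so that $d=1$ for undirected graphs. Without collusion, a $1$-protected protocol with exponent $R$ exists on a shared channel whenever $\mathcal B_0>2(N-1)(1+d)R$, even if all $\gamma_i=1$.

*Proof.* See Appendix E.

The factor $1/(1-\gamma)$ in (8) is the price of protection at every initial state. For $\gamma$ near one, it can make (8) more demanding than (1). It disappears if protection is required only on average over a known density.

**Proposition 2.** Let $\gamma_i=\gamma<1$ and $\mathcal B_0>2(N-1)R$, and let $x(0)$ have a given density. For every $\epsilon\in(0,1)$ there are a shared-channel protocol with exponent $R$ and a constant $c>0$ such that every estimator of the colluding adversaries satisfies

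$$\mathbb E\|e^{\rm ad}(k)\|^2\ge\epsilon\operatorname{Var}x(k)+c\quad\text{for all }k.$$

*Proof.* See Appendix F.

Condition (1) implies $b>2\log(1/\eta)$, and $|\mathcal E|\ge N$. Hence Proposition 2 applies, with $R=\log(1/\eta)$, to every total budget $\mathcal B_0\ge|\mathcal E|b$ allowed in [1].

## VII. Numerical Examples

The network simulated in [1] is a directed ring with $N=25$, $\gamma=0.5$ and $|\lambda_2|=0.992$. For this network $\sigma=25/96$, and the guarantees compare as follows.

| | Bits per link | Decay factor $\eta$ | Protection level | Limit |
|---|---|---|---|---|
| BICC [1] | 12 | above $0.992$ | $0.25$, one estimator | approximate |
| Theorem 4 | 1 | any $\eta>2^{-25/96}\approx0.835$ | any $\epsilon<1$, all estimators | exact |
| Theorem 4 | 12 | any $\eta>2^{-25/8}\approx0.115$ | any $\epsilon<1$, all estimators | exact |

These are asymptotic rates obtained from the formulas. The constant $C$ in Definition 1 includes a start-up delay, so we make no claim about short horizons.

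As a second example, take an undirected star whose center is always intercepted and whose leaves have $\gamma_i=0.5$. Then $\sigma=1/4$. With $b=1$, every exponent below $1/4$ is attainable with any protection level $\epsilon<1$, although the adversaries see all that the center sends.

## VIII. Conclusion

We have determined the bit-rate required for protected exact consensus against colluding eavesdroppers in two main settings: shared channels with a common interception probability, and undirected networks with per-link budgets. Both results assume fixed schedules and no pre-shared keys. We have not determined the exact per-link threshold for general digraphs, or the exact threshold without collusion.

## Appendix A: Proof of Lemma 1

We use two facts about discrete random variables. First, suppose that $\tilde{\mathbb P}\le2^\kappa\mathbb Q$, and that $A_1,\dots,A_p$ are conditionally independent given $B$ under $\mathbb Q$. Then, under $\tilde{\mathbb P}$,

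$$\sum_{a=2}^pI(A_a;A_1,\dots,A_{a-1}\mid B)\le\kappa. \tag{9}$$

Indeed, $D(\tilde{\mathbb P}\|\mathbb Q)\le\kappa$. By the chain rule, this divergence is the left side of (9) plus the divergence of the laws of $B$ and the conditional divergences of each $A_a$ given $B$. Second, for any $A,B,J,Z$,

$$H(J|Z)\le I(A;B|Z)+H(J|A,Z)+H(J|B,Z), \tag{10}$$

because $I(J;A|Z)\le I(B;A|Z)+H(J|B,Z)$.

*Step 1: The set $\mathcal L$.* Let $\mathcal V_1,\dots,\mathcal V_p$ be the groups, and put

$$Y_a=\Big\lfloor2^n\sum_{i\in\mathcal V_a}w_ix_i(0)\Big\rfloor,\qquad Y=(Y_1,\dots,Y_p),\qquad S=\sum_aY_a.$$

The $Y_a$ are independent. Each value of $Y_a$, and hence each value of $S$, has probability at most $2^{-n}/w_{\min}$. Let $\mathcal L(z)$ consist of the points $x$ for which

$$\mathbb P(Y=Y(x)\mid Z=z)>2^{u-pn}\quad\text{or}\quad\mathbb P(S=S(x)\mid Z=z)>2^{u-n}.$$

At most $2^{pn-u}$ values of $Y$ and $2^{n-u}$ values of $S$ qualify. This gives the volume bound.

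Write $\mathbb P(x(0)\notin\mathcal L(Z))=2^{-\lambda}$. We may assume that this probability is positive. Let $\tilde{\mathbb P}$ be the law conditioned on this event, so that $\tilde{\mathbb P}\le2^\lambda\mathbb P$. From now on, entropies and informations are computed under $\tilde{\mathbb P}$.

The entropy $H(Y|Z)$ equals $\tilde{\mathbb E}[-\log\mathbb P(Y|Z)]$ minus a conditional divergence that is at most $\lambda$. The same holds for $S$. Therefore

$$H(Y|Z)\ge pn-u-\lambda,\qquad H(S|Z)\ge n-u-\lambda. \tag{11}$$

*Step 2: Factorization.* Let $F$ be the missed crossing messages before step $k$, and let $F_a$ be those sent or received by group $a$. Let $W_a$ collect the initial states and seeds of that group. Pick an agent $i\in\mathcal V_a$, and set $\hat S_a=\lfloor2^nx_i(k)\rfloor$ and $U_a=(\hat S_a,F_a)$. The variable $\hat S_a$ is a function of $(W_a,F_a,Z)$.

Let $\phi_a(W_a,f_a,z)$ indicate that group $a$, when fed the incoming messages listed in $(f_a,z)$, produces the outgoing messages listed there. Induction on time gives

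$$\mathbb 1\{F=f,Z=z\}=\prod_a\phi_a(W_a,f_a,z). \tag{12}$$

In particular, the $W_a$ are conditionally independent given $(F,Z)$ under $\mathbb P$.

Let $\mathbb Q$ describe the experiment in which every missed crossing message is replaced on delivery by fresh uniform bits. In this experiment $F_a$ lists outgoing messages as sent and incoming messages as delivered. Then

$$\mathbb Q\big(Z=z,\ U_a=(\hat s_a,f_a)\ \forall a\big)=2^{-K}\prod_a\mathbb E\big[\phi_a(W_a,f_a,z)\,\mathbb 1\{\hat S_a(W_a,f_a,z)=\hat s_a\}\big].$$

So the $U_a$ are conditionally independent given $Z$ under $\mathbb Q$. By (12), the corresponding probability under $\mathbb P$ is the same product without $2^{-K}$ when the lists $f_a$ agree with one another, and is zero otherwise. Hence $\tilde{\mathbb P}\le2^{K+\lambda}\mathbb Q$ on these variables, and (9) yields

$$\sum_{a=2}^pI(U_a;U_1,\dots,U_{a-1}\mid Z)\le K+\lambda. \tag{13}$$

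*Step 3: What the groups share.* The accuracy assumption gives $S-\hat S_a\in\{-p,\dots,1\}$. Thus $H(S|U_a)\le h$, where $h=\log(p+2)$.

Let $J_a$ be the missed messages between group $a$ and groups $1,\dots,a-1$, in both directions. It is a function of $U_a$, and also of $(U_1,\dots,U_{a-1})$. By (10) with $J=(S,J_a)$, the $a$-th term of (13) is at least $H(S|Z)+H(J_a|S,Z)-2h$. The lists $J_2,\dots,J_p$ together form $F$, so

$$\begin{aligned}K+\lambda&\ge(p-1)H(S|Z)+H(F|S,Z)-2ph\\&\ge(p-2)H(S|Z)+H(F|Z)-2ph.\end{aligned} \tag{14}$$

*Step 4: The crossing messages nearly determine $Y$.* Fix $a$, choose $a'\ne a$, and put $\hat Y_a=\hat S_{a'}-\sum_{l\ne a}Y_l$. This is a function of $(F,Z)$ and $(W_l)_{l\ne a}$. Under $\mathbb P$ it is therefore conditionally independent of $Y_a$ given $(F,Z)$. By (9), $I(Y_a;\hat Y_a|F,Z)\le\lambda$.

Since $Y_a-\hat Y_a=S-\hat S_{a'}$ takes at most $p+2$ values, we get $H(Y_a|F,Z)\le\lambda+h$. Summing over $a$ gives

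$$H(F|Z)\ge H(Y|Z)-p(\lambda+h). \tag{15}$$

Substituting (15) and (11) into (14), we obtain

$$2p\lambda\ge2(p-1)n-K-(p-1)u-3ph,$$

which is (3). ∎

## Appendix B: Proof of Theorem 2

Let $K_k$ be the number of crossing bits missed before step $k$, and let $G_k=2(p-1)Rk-K_k$. The increments of $G_k$ are independent and at most $2(p-1)R$. By (4), they have nonnegative means.

Stopped when it first exceeds a given level, $G_k$ is a submartingale that is bounded above, so it converges almost surely to a finite limit. The unstopped sequence does not converge. Each increment equals $2(p-1)R$ with probability at least $\prod_i\gamma_i>0$, so this happens infinitely often. Hence $G_k$ almost surely exceeds every level.

Fix such a pattern, let $k_m$ be the first time at which $G_k\ge m$, and let $x(0)$ be uniform. Apply Lemma 1 at time $k_m$ with $n=Rk_m-\log C$ and $u=m/p$. This gives sets $\mathcal L_m$, determined by the record, with

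$$\operatorname{vol}\mathcal L_m\le C'2^{-m/p},\qquad\mathbb P(x(0)\notin\mathcal L_m\mid\mu)\le C'2^{-m/(2p^2)},$$

where $C'$ does not depend on $m$. By the Borel–Cantelli lemma, $\mathcal L=\liminf_m\mathcal L_m$ has volume zero and contains $x(0)$ almost surely.

By Fubini's theorem, for almost every pair $(x,x')$ the event $\{x\in\mathcal L\}$ has probability one when $x(0)=x$ and probability zero when $x(0)=x'$. For almost every pair, the limits $x_\infty$ and $x'_\infty$ also differ.

Give the two states of such a pair equal prior probabilities, and let $\pi_k=\mathbb P(x(0)=x\mid\mathcal I(k))$. The infinite record identifies the state, so martingale convergence gives $\pi_k\to\mathbb 1\{x(0)=x\}$ almost surely. By bounded convergence, the estimator $\pi_kx_\infty+(1-\pi_k)x'_\infty$ has vanishing mean-square error at both states.

If (2) held for this estimator with some $\epsilon>0$, then $g(k)$ would converge to both $x_\infty$ and $x'_\infty$, which is impossible. ∎

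## Appendix C: Proof of Theorem 3

*Parameters.* By (5), there are $\rho>R/q$ and $\theta>0$ such that, whenever $\nu_{ij}>0$,

$$\rho\nu_{ij}+\theta\le\beta_{ij},\qquad\rho(\nu_{ij}+\nu_{ji})+5\theta\le(1-\gamma_i)\beta_{ij}+(1-\gamma_j)\beta_{ji}.$$

Let $M_{ij}(m)$ have $\ell_{ij}(m)=\max\{0,\lfloor((1-\gamma_i)\beta_{ij}-2\theta)m\rfloor\}$ rows.

In epoch $m$, the messages on $(i,j)$ have total length at most $\nu_{ij}(\rho m+\lceil\log N\rceil)$. When $\nu_{ij}>0$, the word has at least $(\rho\nu_{ij}+\theta)m-A$ bits, and the pair $\{i,j\}$ holds at least $(\rho(\nu_{ij}+\nu_{ji})+\theta)(m-1)-2$ key bits. For large $m_0$, the messages therefore fit and the keys suffice.

By the numbering of the hops, each message depends only on the sender's digits and on messages from earlier epochs. Decryption is exact. Hence all plaintexts and states are deterministic functions of $x(0)$.

*Convergence.* If step $k$ lies in a late epoch $m$, then $k=m^2/2+O(m)$, and every state equals $s_{m-2N+2}$. Also,

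$$n_{m-2N+2}=q\rho m^2/2+O(m)=q\rho k+O(\sqrt k).$$

Since $q\rho>R$, (6) gives exponent $R$.

*Choice of the matrices.* Call a word *good* if the columns of $M_{ij}(m)$ at the missed positions span $\mathbb F_2^{\ell}$, where $\ell=\ell_{ij}(m)$. For fixed matrices this depends only on $\mu$. It always holds if $\ell=0$, so assume $\ell>0$.

The number $X$ of missed positions is a sum of $m$ independent variables in $[0,A]$, and $\mathbb EX\ge(1-\gamma_i)\beta_{ij}m-A$. By Hoeffding's inequality, $X\ge\ell+\theta m-A$ except with probability $e^{-2\theta^2m/A^2}$.

For a uniformly random matrix, $X$ given columns fail to span with probability at most $2^{\ell-X}$, by a union bound over the nonzero linear functionals. Some fixed matrix therefore makes the word good except with probability

$$\delta_m=e^{-2\theta^2m/A^2}+2^{A-\theta m}.$$

Choose such matrices, and take $m_0$ so large that $|\mathcal E|\sum_{m\ge m_0}\delta_m\le1-\epsilon$. The event $\mathcal A$ that all words are good then has probability at least $\epsilon$.

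*Secrecy.* Fix $x(0)$ and a pattern in $\mathcal A$. Let $O_m$ be all bits intercepted through epoch $m$, and let $\kappa_m$ be all keys produced in epoch $m$. We show by induction that $(O_m,\kappa_m)$ is uniform.

Each bit sent in epoch $m$ is either fresh or a constant plus a bit of $\kappa_{m-1}$, and no key bit is used twice. So $O_{m-1}$ and the words of epoch $m$ are jointly uniform. In epoch $m_0$ this holds because all bits are fresh.

For a good word $y$, the linear map that sends $y$ to its intercepted coordinates together with $My$ is onto. Indeed, once those coordinates are fixed, the missed coordinates can give $My$ any value. A surjective linear map preserves uniformity, which completes the induction.

Thus, given $\mathcal A$, the law of the record does not depend on $x(0)$. For any estimator put $g(k)=\mathbb E[\hat x^{\rm ad}(k)\mid\mathcal A]$. By Jensen's inequality,

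$$\mathbb E\|e^{\rm ad}(k)\|^2\ge\mathbb P(\mathcal A)\,\|x(k)-g(k)\|^2\ge\epsilon\|x(k)-g(k)\|^2.\qquad∎$$

## Appendix D: Proof of Theorem 4

*Necessity.* If (8) fails, then (4) holds for the partition into single agents. If $b\sigma\le R$, then (4) holds for a minimizer in (7). Theorem 2 proves all the necessity claims and the last sentence of the theorem.

*Sufficiency in (a).* Take one tree pair, and assign the channel's bits cyclically to its $2(N-1)$ hops. The rates are $\beta_{ij}=\nu_{ij}\mathcal B_0/(2(N-1))$. By (8), $R\nu_{ij}<(1-\gamma)\beta_{ij}$ on every link in use. So (5) holds, and Theorem 3 applies.

*Sufficiency in (b).* On a directed ring, a partition into $p\ge2$ groups has at least $p$ crossing links, with equality for single agents. Hence $\sigma=(1-\gamma)N/(2(N-1))$. Take one tree pair for each root, so that $q=N$ and $\nu_{ij}=2(N-1)$. With $\beta_{ij}=b$, the condition $b\sigma>R$ gives (5).

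For the undirected case we use a packing that is valid on any digraph with $\sigma>0$. Give each pair $\{i,j\}$ the weight

$$\omega_{ij}=\tfrac12\big[(1-\gamma_i)\mathbb 1\{(i,j)\in\mathcal E\}+(1-\gamma_j)\mathbb 1\{(j,i)\in\mathcal E\}\big],$$

and join $i$ and $j$ by $\lceil q\omega_{ij}/\sigma\rceil$ parallel edges. By (7), every partition into $p$ parts is crossed by at least $q(p-1)$ edges. Theorem 1 gives $q$ edge-disjoint spanning trees.

Root each tree and use it in both directions. Then $\nu_{ij}=\nu_{ji}\le\lceil q\omega_{ij}/\sigma\rceil$. For any $\beta>R/\sigma$ and all large $q$, it follows that

$$\frac Rq\nu_{ij}<\beta\,\omega_{ij}\quad\text{whenever }\nu_{ij}>0. \tag{16}$$

If $\mathcal G$ is undirected, all these hops are links. Since $\omega_{ij}\le1$, (16) with $\beta=b$ implies (5).

*Sufficiency in (c).* If $(1-\max_i\gamma_i)b>2R$, take one tree pair and $\beta_{ij}=b$. Then $\nu_{ij}\le2$, and (5) holds.

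If $b\sigma>(1+N\sigma)R$, choose a rational $\beta$ with $R/\sigma<\beta<b-NR$. Split each link periodically into a key part of rate $\beta$ and a relay part of rate $b-\beta$. Use the trees satisfying (16), whose hops may now run against a link. Modify Algorithm 1 in two ways:

- The words occupy the key parts and consist entirely of fresh bits.
- The ciphertext of hop $r$ for stage $m$ is formed in epoch $m+rN$. It travels through the relay parts along a shortest directed path, one link per epoch.

By (16), the second inequality of (5) holds for the key parts, so the keys suffice as in Appendix C.

In each tree, the hops that are links use distinct links, and at most $N-1$ other hops remain. Each link therefore serves at most $N$ hops per tree, and its relay load in epoch $m$ is at most $qN(\rho m+\lceil\log N\rceil)$. This fits when $\rho$ is close enough to $R/q$ and $m_0$ is large. Every stage is completed within $2N^2$ epochs. Updating the states with this delay preserves the exponent.

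For a pattern in $\mathcal A$, the intercepted bits of the words and all the keys are jointly uniform. The ciphertexts are distinct key bits plus constants. Even if every ciphertext is revealed, the law of the record does not depend on $x(0)$. Protection follows as in Appendix C. ∎

## Appendix E: Proof of Proposition 1

(i) Choose $k$ with $\Delta=C2^{-Rk}<1/4$. Runs from $x(0)=\mathbf 0$ and from $x(0)=\mathbf 1$ cannot have the same messages on all links before step $k$. Otherwise, give agent 1 its initial state and seed from the first run, and give all other agents theirs from the second. The messages are unchanged, so $x_1(k)\le\Delta$ and $x_2(k)\ge1-\Delta$. This contradicts $|x_1(k)-x_2(k)|\le2\Delta$.

Give the two initial states equal probabilities. Then $\operatorname{Var}x(k)\ge N(1/2-\Delta)^2>N\Delta^2$. With some probability $\pi>0$, independently of the run, every message before step $k$ is intercepted. In that case let the adversaries output the correct limit, and otherwise let them output $\mathbb Ex(k)$. Their mean-square error is at most

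$$(1-\pi)\operatorname{Var}x(k)+\pi N\Delta^2<\operatorname{Var}x(k).$$

By Remark 1, the protocol is not $1$-protected.

(ii) Use one tree pair and the stages of Section V, with $R<\rho<\mathcal B_0/(2(N-1)(1+d))$. For each stage $m$ and each hop $(i,j)$, the receiver $j$ draws a fresh pad. The pad travels to $i$ along a shortest path during epochs $m,\dots,m+d-1$. Agent $i$ sends the padded message in epoch $m+d+r$, where $r$ is the number of the hop. Unused bits are zero.

Give each hop $1+d$ equal shares of the channel. For large $m_0$ all messages fit, and the exponent follows as in Appendix C.

Agent $i$ is the end of the pad's path and never transmits that pad. So for each stage and hop, any one agent transmits the pad, the ciphertext, or neither, but never both. The pads are independent and uniform. Hence the law of each adversary's own record does not depend on $x(0)$. Jensen's inequality in each coordinate gives (2) with $\epsilon=1$ and $g_i(k)=\mathbb E\hat x_i^{\rm ad}(k)$. ∎

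## Appendix F: Proof of Proposition 2

Fix $\epsilon'\in(\epsilon,1)$. Run Algorithm 1 at level $\epsilon'$, with an exponent small enough to satisfy (8), for finitely many stages. Let $n$ be the number of digits in these stages, and hold the states at $x(0)$ until they are complete.

Then sum the remaining digits along the same tree pair without encryption, using $R<\rho<\mathcal B_0/(2(N-1))$. The first phase is finite, so the protocol has exponent $R$.

Let $\mathcal T_n$ be the $\sigma$-field generated by the digits of the numbers $w_ix_i(0)$ after position $n$. On the good event of the first phase, the record consists of the pattern, uniform bits independent of $x(0)$, and functions of the pattern and these later digits. Therefore

$$\mathbb E\|e^{\rm ad}(k)\|^2\ge\epsilon'\big(\operatorname{Var}x(k)-\operatorname{Var}\mathbb E[x(k)\mid\mathcal T_n]\big). \tag{17}$$

Binary digits are independent under Lebesgue measure on $[0,1)^N$, and the vector $(w_ix_i(0))_i$ has a density. By Kolmogorov's zero-one law, $\bigcap_n\mathcal T_n$ is trivial. Reverse martingale convergence shows that $\operatorname{Var}\mathbb E[y\mid\mathcal T_n]\to0$ for $y=x(0)$ and for $y=x_\infty$. Both of these vectors have positive variance.

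By (6), every $x(k)$ either equals $x(0)$ or lies within $N^{3/2}2^{-n}$ of $x_\infty$. Thus, as $n\to\infty$, the subtracted term in (17) tends to zero uniformly in $k$, while $\operatorname{Var}x(k)\ge v$ for a fixed $v>0$. For large $n$, (17) gives the claim with $c=(\epsilon'-\epsilon)v/2$. ∎
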